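# How Many Worlds Does It Take? Convergence, Cycles, and Chaos in Commit-Gated Straight-Through Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftREU learns which authorized edit to commit to an evidence ledger by straight-through training, and its authors exhibit three worlds on which an update points uphill. We ask what such training can do in the long run when the number of worlds is fixed and the number of records is not. For the sampled-branch rule the answer is governed by one integer $d$. With $N$ worlds and $J$ continuations, $d=J(N-1)$ if every outcome has positive probability, and $d=J(N-1)-1$ otherwise. First, recurrent motion of the mean flow is confined to $d$ dimensions, and the commit probabilities always converge when $d\le1$. Second, the bound is attained: every vector field on a $d$-dimensional ball is approximated in $C^1$ by training on a ledger with arbitrarily weak evidence. For a fixed outcome and one continuation, three worlds therefore always converge, cycles begin at four, and strange attractors begin at five. Third, one additional world lets the stochastic algorithm, started from uniform scores with decaying steps, find and lose the best withdrawal forever: its probability exceeds $1-\varepsilon$ infinitely often and falls below $\varepsilon$ infinitely often.

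## 1 Introduction

In the SoftREU architecture of Zou and Donz [1], a scorer chooses among authorized edits of a ledger. The loss is evaluated on one committed branch, and its gradient reaches the scorer through a mixture of previewed logits. Zou and Donz bound the bias of this straight-through estimator (STE) by a curvature remainder and construct a three-world ledger on which its sign is wrong.

These results concern a single update. They leave three questions about repeated updates:

1. **Convergence.** A biased update may still settle. Does it, on ledgers as small as the three-world example?
2. **The source of complexity.** There is one score per candidate, but candidates interact only through their posteriors. Is the dynamics limited by the number of candidates, of worlds, or of later requests?
3. **Recovery of a correct edit.** If one withdrawal restores the true outcome law exactly, will training find it and keep it?

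We answer all three.

- **A dimension bound (Section 3).** Every recurrent orbit lies on an invariant leaf of dimension at most $d$, however many candidates there are. For $d\le1$ the commit probabilities converge from every start, even when the scores diverge (Theorem 3.2).
- **Universality in exactly that dimension (Section 4).** Every $d$-dimensional vector field is approximated on some leaf, although the loss is convex and the curvature remainder is arbitrarily small (Theorem 4.4). This yields the sharp thresholds of Table 1.
- **Recurrent loss of the optimum (Section 5).** From uniform scores, the probability of an optimal withdrawal can oscillate forever between nearly zero and nearly one (Theorem 5.1). Sampling noise and decaying steps do not remove the oscillation (Proposition 5.2).

**Table 1.** Sharp thresholds for the mean flow.

| Setting | Always converges | Cycles begin | Strange attractors begin |
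|---|---|---|---|
| General | $d\le1$ | $d=2$ | $d=3$ |
| Fixed outcome, $J=1$ | $N\le3$ | $N=4$ | $N=5$ |
| Full-support outcome, $J=1$ | $N=2$ | $N=3$ | $N=4$ |
| Two worlds, full-support outcomes | $J=1$ | $J=2$ | $J=3$ |

Section 6 compares these results with earlier work and states their limits.

## 2 Background: Commit-Gated Training and Its Mean Flow

**Ledgers and branches.** Let $\Omega$ contain $N\ge2$ worlds. A *positive ledger* consists of a positive prior and named records with factors $\Omega\to(0,1]$. Its logits are the log prior plus the log factors of the live records, and its posterior is their softmax. This is the SoftREU read at every temperature, since no factor vanishes.

A scorer draws an edit $a$ from a finite authorized set $\mathcal A$ with probabilities $w=\operatorname{softmax}(\alpha)$. A *continuation* $c\in\{1,\dots,J\}$, that is, a possibly empty list of later requests, is then replayed with probability $\mu_c>0$. The resulting logits $s_{a,c}$ are scored by log loss on an outcome $y\sim q_c$. The sign reversal in [1] has $J=1$ and a point mass $q_1$.

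We take logits modulo constants. Thus $s_a=(s_{a,c})_c$ lies in $\mathbb V=(\mathbb R^\Omega/\mathbb R\mathbf 1)^J$, of dimension $D=J(N-1)$. The dual space $\mathbb V^*$ consists of tuples of zero-sum vectors. The expected branch loss and its gradient are
$$
\ell(s)=\sum_c\mu_c\Bigl(\log\sum_z e^{s_c(z)}-\langle q_c,s_c\rangle\Bigr),
\qquad
\nabla\ell(s)_c=\mu_c\bigl(\operatorname{softmax}(s_c)-q_c\bigr).
$$
The function $\ell$ is analytic, with bounded gradient and positive definite Hessian on $\mathbb V$.

**Training.** Write $\bar s=\sum_a w_as_a$. The sampled-branch STE of [1] draws $(a,c,y)$ and updates every score by
$$
\alpha_j\leftarrow\alpha_j-\eta\,w_j\bigl\langle\operatorname{softmax}(s_{a,c})-\mathbf e_y,\ s_{j,c}-\bar s_c\bigr\rangle. \tag{1}
$$
Its *mean flow* is
$$
\dot\alpha_j=-w_j\langle u,s_j-\bar s\rangle,\qquad u=\sum_a w_a\nabla\ell(s_a). \tag{2}
$$
This field is smooth and bounded, so solutions exist for all time. Define the *training dimension*
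$$
d=\begin{cases}D,&\text{if every }q_c\text{ has full support},\\ D-1,&\text{otherwise.}\end{cases}
$$

**Lemma 2.1 (Realization by withdrawals).** *Every finite family $s_a=s^*+x_a$ in $\mathbb V$ arises from withdrawals on a positive ledger with uniform prior. Each candidate withdraws $J$ records. If the $x_a$ are small, all factor values can be taken close to $1/2$.*

*Proof.* Represent each $x_{a,c}$ by a vector with minimum entry zero. Give record $(a,c)$ the factor $\frac12e^{-x_{a,c}}$. Add to column $c$ an anchor record with factor proportional to $\exp(s_c^*+\sum_a x_{a,c})$.

Candidate $a$ withdraws row $a$. Continuation $c$ requests the withdrawal of every record outside column $c$, and requests for already retired records are rejected. The surviving logits are $s_c^*+x_{a,c}$. For the last claim, split each anchor into many records with equal log factors, each scaled to have maximum $1/2$. ∎

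## 3 Invariant Leaves and Convergence on Small World Sets

This section applies to arbitrary finite branch logits. In particular, it covers ledgers with structural zeros at a fixed temperature.

### 3.1 Reduction to the Span of the Branches

Let $E\subseteq\mathbb V$ be the span of the differences $s_a-s_b$, and fix $\hat s$ in the affine hull of the $s_a$. Put
$$
r_a=e^{-\alpha_a},\qquad Z=\sum_a r_a^{-1},\qquad g_a=\nabla\ell(s_a)|_E\in E^*,
$$
so that $w_a=1/(Zr_a)$.

**Proposition 3.1 (Invariant leaves).** *Fix an initial vector $r^0$. For each $\theta\in E^*$ there is a unique $\lambda(\theta)$ such that*
$$
r_a(\theta)=r_a^0+\langle\theta,s_a-\hat s\rangle+\lambda(\theta)>0,
\qquad \prod_a r_a(\theta)=\prod_a r_a^0. \tag{3}
$$
*The function $\lambda$ is analytic and semialgebraic. The resulting copy of $E^*$, called the leaf through $r^0$, is invariant under (2), and on it*
$$
\dot\theta=\frac1{Z^2}\sum_a\frac{g_a}{r_a(\theta)}. \tag{4}
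$$
*Every sampled direction in (1) is also tangent to the leaf.*

*Proof.* On the half-line of $\lambda$ where all $r_a$ are positive, their product increases from $0$ to $\infty$ with positive derivative. This gives existence, uniqueness and analyticity. Since (3) consists of polynomial conditions, $\lambda$ is semialgebraic. The coordinate $\theta$ is recovered linearly from $r-r^0$, so the leaf is a closed embedded submanifold.

Differentiating the product constraint gives $\nabla\lambda=\hat s-\bar s$, and hence $\nabla r_j=s_j-\bar s$. For any $v\in\mathbb V^*$, the velocity $\dot\alpha_j=-w_j\langle v,s_j-\bar s\rangle$ corresponds to
$$
\dot r_j=Z^{-1}\langle v,s_j-\bar s\rangle.
$$
It is therefore tangent to the leaf, with $\dot\theta=Z^{-1}v|_E$. Both (1) and (2) have this form. ∎

Let $\zeta$ consist of $\sum_a\alpha_a$ and the component of $r-r^0$ orthogonal to all vectors $(\lambda+\langle\theta,s_a-\hat s\rangle)_a$. The same uniqueness argument shows that $(\theta,\zeta)$ are global analytic coordinates on $\mathbb R^{\mathcal A}$. The leaves are the level sets of $\zeta$, and the field (4) depends analytically on $\zeta$.

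### 3.2 Recurrence and Convergence

Call an orbit *recurrent* if $\alpha(0)$ is an accumulation point of $\alpha(t)$ as $t\to\infty$.

**Theorem 3.2 (Dimension bound and convergence).** *For every candidate set and every initial score vector:*

1. *If $\alpha(t)$ has an accumulation point as $t\to\infty$, its leaf has dimension at most $d$.*
2. *If $d\le2$, every recurrent orbit is stationary or periodic.*
3. *If $d\le1$, the commit probabilities $w(t)$ converge.*

*Proof.* Part 1 is immediate unless $E=\mathbb V$ and some $q_c(z)=0$. In that case the $(c,z)$ entry of every $g_a$ is positive. By (4), the coordinate $\theta_1:=\theta_c(z)$ increases strictly along every orbit. It would be constant along the orbit of an accumulation point, so no such point exists.

Part 2 follows because a recurrent orbit of a smooth flow on the line or the plane is stationary or periodic, by Poincaré–Bendixson theory.

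For part 3 we use standard facts about semialgebraic sets [2]. If $\dim E\le1$, then $\theta(t)$ is monotone. Each $w_j(\theta)$ is continuous, bounded and semialgebraic, so it has limits at $\pm\infty$. Hence $w(t)$ converges.

The remaining case has $\dim E=D=2$ and some $q_c(z)=0$. Complete $\theta_1$ to linear coordinates $(\theta_1,\theta_2)$. The slope $F=\dot\theta_2/\dot\theta_1$ is analytic and semialgebraic. It is bounded, because the finitely many $g_a$ have positive first coordinates. The orbit has no accumulation point, so it is a graph $\theta_2=\phi(\theta_1)$ over a half-line, with $\phi'=F(\theta_1,\phi)$.

The derivative of $w_j$ along this graph is the value of
$$
G=\partial_1w_j+F\,\partial_2w_j .
$$
If $G\equiv0$, we are done. Otherwise its zero set is semialgebraic with empty interior. For large $\theta_1$ this set is a finite union of graphs of $C^1$ semialgebraic functions $\psi$.

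For each such $\psi$, the semialgebraic function $\psi'-F(\theta_1,\psi)$ is eventually positive, eventually negative, or eventually zero. In the first two cases, all late zeros of $\psi-\phi$ have derivatives of the same strict sign, so there is at most one. In the third case, uniqueness of solutions shows that $\psi$ and $\phi$ eventually coincide or eventually never meet.

Thus $G$ eventually has constant sign along the orbit. The bounded function $w_j$ is eventually monotone, and it converges. ∎

**Remark 3.3 (The exact gradient).** Gradient flow on the expected committed loss $\sum_aw_a\ell(s_a)$ has the form (2), with the scalars $\ell(s_a)$ in place of $s_a$ and with $u=1$. Unless all losses tie, $\theta\to\infty$, so $r_j\to\infty$ for every suboptimal $j$. The product constraint keeps $\min_a r_a$ bounded, and hence $w_j\to0$. The failures constructed below are therefore caused by the estimator.

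## 4 Universality at the Training Dimension

Equation (4) gives little direct freedom. Multiplicities are positive, each numerator is determined by the same branch logit as its denominator, and all terms are coupled through $\lambda$. We use one group of candidates to fix $\lambda$ without contributing to the field. We then place other candidates along rays, where they share a denominator and their gradients positively span $E^*$.

### 4.1 Generic Directions and Ballast

Call $\omega\in\mathbb V$ *generic* if the differences $\omega_c(z)-\omega_c(z')$ with $z\ne z'$ are nonzero, and differences from distinct continuations are distinct. The nongeneric vectors form a finite union of hyperplanes.

**Lemma 4.1 (Gradients along a generic line).** *If $\omega$ is generic, $s\in\mathbb V$ and $0\ne b\in\mathbb V$, then $t\mapsto\langle\nabla\ell(s+t\omega),b\rangle$ is nonconstant on every interval.*

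*Proof.* Let $z_c$ maximize $\omega_c$, and normalize $b_c(z_c)=0$. Up to a constant, the function is
$$
\sum_c\mu_c\langle\operatorname{softmax}(s_c+t\omega_c),b_c\rangle.
$$
If $b_c\ne0$, let $z_c'$ maximize $\omega_c$ on the support of $b_c$. As $t\to\infty$, the $c$-th term is asymptotic to a nonzero multiple of $e^{-t(\omega_c(z_c)-\omega_c(z_c'))}$. These rates are positive and distinct. The sum therefore tends to zero and is nonzero for large $t$. Analyticity completes the proof. ∎

Assume $d\ge1$. We choose a base point $s^*$ and a $d$-dimensional subspace $E$, which will be the span of our branch differences.

- If $d=D$, take $s_c^*=\log q_c$ and $E=\mathbb V$.
- If $d=D-1$, then $\nabla\ell$ is a nowhere vanishing open map. Choose $s^*$ so that $E=\ker\nabla\ell(s^*)$ is none of the nongeneric hyperplanes.

In both cases generic vectors are open and dense in $E$. The map
$$
g:E\to E^*,\qquad g(x)=\nabla\ell(s^*+x)|_E
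$$
is bounded and analytic, has invertible derivative, and satisfies $g(0)=0$. Let $U\subset E$ be any open ball about $0$.

**Lemma 4.2 (Ballast).** *There are finitely many points $v_k\in U$ and weights $\nu_k>0$ with sum one such that $\sum_k\nu_kg(v_k)=0$ and $x_0:=\sum_k\nu_kv_k$ is generic.*

*Proof.* Let $K$ be the convex hull of $\{(x,g(x)):x\in U\}$. Suppose that $\langle\theta,x\rangle+\langle g(x),b\rangle$ is constant on $U$, where $\theta\in E^*$ and $b\in E$. By analyticity it is constant on $E$. Boundedness of $g$ gives $\theta=0$, and invertibility of its derivative gives $b=0$. Hence $K$ has nonempty interior.

The projection of $K$ to $E^*$ contains the neighborhood $g(U)$ of $0$. A linear map takes the relative interior of a convex set onto that of its image [3, Theorem 6.6]. Thus $\{x:(x,0)\in\operatorname{int}K\}$ is nonempty and open. Choose a generic point in it. ∎

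### 4.2 Synthesis of a Prescribed Field

Identify $E^*$ with $\mathbb R^d$ by any linear coordinates, and let $B$ be the closed unit ball.

**Proposition 4.3 (Synthesis with positive multiplicities).** *Let $x_0\in U$ be generic. The finite sums*
$$
V_1(\theta)=\sum_i\frac{m_i\,g(x_i)}{\rho_i+\langle\theta,x_i-x_0\rangle} \tag{5}
$$
*are dense in $C^1(B;\mathbb R^d)$. Here the $m_i$ are positive rationals, the points $x_i\in U$ affinely span $E$, and*
$$
\rho_i>1+2\max_{\theta\in B}|\langle\theta,x_i-x_0\rangle|. \tag{6}
$$

*Proof.* Define
$$
I(\omega,h)=\int_0^1g\bigl(x_0+(1+ht)\omega\bigr)\,dt.
$$
Then $I(-x_0,0)=0$, and the derivative in $\omega$ there is invertible. For small $h>0$, the implicit function theorem gives $\omega_h$ near $-x_0$ with $I(\omega_h,h)=0$. This vector is generic, and the segment of integration lies in $U$.

For every nonzero $b\in E$, the function $\langle g,b\rangle$ has mean zero on this segment and is nonconstant by Lemma 4.1. It therefore takes a positive value. So $0$ is interior to the convex hull of the gradients on the segment, and hence to that of finitely many points $g(x_0+t_i\omega_h)$ with $t_i\ge1$. This remains true for all $\omega$ in a bounded open neighborhood $W$ of $\omega_h$, with $x_0+t_i\omega\in U$.

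Given $v\in E^*$ and $\omega\in W$, put $x_i=x_0+t_i\omega$ and write $v=\sum_i(m_i/t_i)g(x_i)$ with real $m_i\ge0$. Taking $\rho_i=t_i\sigma$ gives
$$
\sum_i\frac{m_i\,g(x_i)}{\rho_i+\langle\theta,x_i-x_0\rangle}
=\frac{v}{\sigma+\langle\theta,\omega\rangle},
$$
and (6) holds for large $\sigma$. Since $v$ is arbitrary, the sums (5) with real $m_i\ge0$ contain the linear span of these fields.

Write $L=\langle\theta,\omega\rangle$. The identity
$$
\sigma^{p+1}\Bigl(\frac1{\sigma+L}-\sum_{k<p}\frac{(-L)^k}{\sigma^{k+1}}\Bigr)=(-L)^p\frac{\sigma}{\sigma+L}
$$
shows, by induction on $p$ and letting $\sigma\to\infty$, that the $C^1$ closure of this span contains every $vL^p$. As $\omega$ ranges over an open set, these powers span all homogeneous polynomials of degree $p$. Polynomial fields are dense in $C^1(B;\mathbb R^d)$.

Finally, add points with tiny multiplicities so that the $x_i$ affinely span $E$, and perturb all $m_i$ to positive rationals. ∎

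### 4.3 Realization on a Ledger

**Theorem 4.4 (Universality).** *Fix $N$, $J$, $\mu$ and the outcome laws, with $d\ge1$. Let $V$ be a $C^1$ vector field on $B\subset\mathbb R^d$, and let $\varepsilon>0$. There are a positive ledger, authorized withdrawals and continuations, and a $d$-dimensional leaf such that:*

1. *After a constant rescaling of time, the field (4) is within $\varepsilon$ of $V$ in $C^1(B)$.*
2. *Every factor value is within $\varepsilon$ of $1/2$.*
3. *If every $q_c$ has full support, one candidate has posterior exactly $q_c$ under every continuation $c$.*

*Proof.* Take $U$ small. Choose the ballast and $x_0$ by Lemma 4.2, and choose $V_1$ close to $V$ by Proposition 4.3. Since $g(0)=0$, we may include the point $0$ among the $x_i$. This gives part 3.

For the moment allow real multiplicities in (3) and (4). For small $\delta>0$, use the following candidates.

| Branch logits | Multiplicity | Initial value $r^0$ |
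|---|---|---|
| $s^*+v_k$ | $\delta^{-2}\nu_k$ | $\delta^{-2}$ |
| $s^*+x_i$ | $\delta m_i$ | $\rho_i$ |

Take $\hat s=s^*+x_0$ and write $Y_x=\lambda+\langle\theta,x-x_0\rangle$. The product constraint becomes
$$
\sum_k\nu_k\delta^{-2}\log(1+\delta^2Y_{v_k})+\delta\sum_im_i\log(1+Y_{x_i}/\rho_i)=0.
$$
The left side extends analytically to $\delta=0$, where it equals $\sum_k\nu_kY_{v_k}=\lambda$. By the implicit function theorem, $\lambda\to0$ in $C^1(B)$ as $\delta\to0$. Consequently $Z\to1$ in $C^1(B)$.

Because $\sum_k\nu_kg(v_k)=0$, we also have, in $C^1(B)$,
$$
\sum_a\frac{g_a}{r_a}
=\sum_k\frac{\nu_kg(v_k)}{1+\delta^2Y_{v_k}}+\delta\sum_i\frac{m_ig(x_i)}{\rho_i+Y_{x_i}}
=O(\delta^2)+\delta\bigl(V_1+o(1)\bigr).
$$
Thus $\delta^{-1}\dot\theta\to V_1$.

Fix a small $\delta$. Perturb the multiplicities to rationals, which changes the field arbitrarily little, and clear denominators. Multiplying all multiplicities by a common factor leaves (3) unchanged and only rescales time in (4). Lemma 2.1 now supplies the ledger and part 2. ∎

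**Corollary 4.5 (Sharp thresholds).** *Nonstationary periodic orbits occur for some ledger if and only if $d\ge2$, and then any finite number can coexist as attractors on one leaf. Hyperbolic strange attractors occur on a leaf if and only if $d\ge3$. Each behavior occurs for an open set of initial scores.*

*Proof.* Necessity follows from Theorem 3.2, since a strange attractor contains recurrent nonperiodic orbits. For sufficiency, apply Theorem 4.4 to a planar field with hyperbolic attracting cycles, or to a three-dimensional field containing a suspended Plykin attractor [4, 5]. Contract any remaining coordinates. These attractors persist under $C^1$ perturbation, so they occur on the constructed leaf and on all nearby leaves. ∎

Since $U$ is arbitrarily small, so are the curvature constants of [1]. Small bias alone therefore does not ensure convergence.

**Remark 4.6 (The softmax Jacobian matters).** Dropping the factor $w_j$ from (2) gives replicator dynamics. Then $w_a\propto\exp(\alpha_a^0-\langle\theta,s_a-\hat s\rangle)$ and $\dot\theta=u|_E$. By strict convexity, this field has divergence
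$$
-\tfrac12\sum_{a,b}w_aw_b\langle g_a-g_b,s_a-s_b\rangle<0 .
$$
It has no periodic orbit in dimension two, so Theorem 4.4 is false for that variant.

## 5 Finding and Losing the Optimal Withdrawal

The preceding construction uses chosen initial scores, and its moving candidates carry little probability. One additional world removes both features. Throughout this section, hyperbolicity and attraction are meant within the leaf.

### 5.1 Oscillation from Uniform Scores

**Theorem 5.1 (Recurrent loss of the optimum).** *Let $J=1$, $N\ge4$ and $0<\varepsilon<1$, and let $q$ have full support. There is a positive ledger with single-record withdrawals such that:*

1. *Some candidates have posterior exactly $q$. Every other candidate has excess loss greater than $1/\varepsilon$.*
2. *From $\alpha=0$, the mean flow converges to a hyperbolic attracting periodic orbit.*
3. *On this orbit, the total probability of the optimal candidates takes values below $\varepsilon$ and values above $1-\varepsilon$.*

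*For a fixed outcome and $N\ge5$ the same holds, with optimality and excess loss measured against the best candidate.*

*Proof.* Choose a world $*$, write $q_*=q(*)$, and let $q'$ be the conditional law on the other worlds. Apply Section 4.1 to $q'$, representing its space $E$, of dimension $N-2$, by vectors with $\langle q',x\rangle=0$. Then $g=\nabla f$, where $f(x)=\log\sum_zq'(z)e^{x(z)}$.

For a large parameter $M$, a candidate of *type* $(x,\rho)$ has logits $\log q(z)+x(z)$ at $z\ne*$ and $\log q_*+M(1-\rho)$ at $*$. Its excess loss is
$$
\log\bigl((1-q_*)e^{f(x)}+q_*e^{M(1-\rho)}\bigr)-q_*M(1-\rho). \tag{7}
$$
If $p$ is its posterior mass at $*$, the derivatives of (7) in $x$ and $\rho$ are $(1-p)g(x)$ and $M(q_*-p)$. Type $(0,1)$ has posterior $q$. For $\rho\ne1$, the excess loss tends to infinity with $M$.

*Step 1: the target cycle.* Put $h=\varepsilon^2/40$. Choose a generic $x_0\in U$ and coordinates on $E^*$ with $\langle\theta,x_0\rangle=(1-h)\theta_1$. Then $\psi(\theta):=1-\langle\theta,x_0\rangle$ is at least $h$ on $B$.

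Take a field with a hyperbolic attracting cycle in the interior of $B$ that passes through $0$ and $(1-h)\mathbf e_1$. Approximate it by a field $V_1$ of the form (5). For a close approximation, $V_1$ has a hyperbolic attracting cycle $\Gamma$ that attracts the orbit of $0$ within the interior of $B$. Moreover, $\Gamma$ contains a point with $\psi>1/2$ and a point with $\psi<3h$.

Define
$$
S(\theta)=\sum_i\frac{m_i}{\rho_i+\langle\theta,x_i-x_0\rangle},
\qquad
P(\theta)=\frac{(1-q_*)m_*}{\psi(\theta)S(\theta)},
$$
with a rational $m_*$ chosen so that $\varepsilon/5<P(0)<\varepsilon/4$. By (6), $\frac23S(0)\le S\le2S(0)$ on $B$. At the two chosen points we obtain, respectively,
$$
P<\tfrac34\varepsilon,\qquad P>\frac{\varepsilon}{30h}>\frac1\varepsilon. \tag{8}
$$

*Step 2: the candidates.* Let $n$ be a large multiple of the denominators of $m_*$ and all $m_i$. Realize the following list by Lemma 2.1.

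| Role | Type | Copies |
|---|---|---|
| Steering | $(x_i,\rho_i)$ | $nm_i$ |
| Ballast | $(0,n^2)$ | $n^2$ |
| Optimal | $(0,1)$ | $nm_*$ |
| Brake | $(x_0,0)$ | $1$ |

Adding a constant to all scores does not affect training. We may therefore start from equal scores with $\prod_ar_a=n^{2n^2-1}$. In coordinates $(\theta,\tau)$ dual to $(x,\rho)$, their leaf is
$$
r_a=\lambda+\tau\rho_a+\langle\theta,x_a-x_0\rangle,\qquad\prod_ar_a=n^{2n^2-1}.
$$
The common initial value has been absorbed into $\lambda$, which is now the brake's value of $r$. The leaf does not depend on $M$, and the orbit starts at $(\theta,\tau)=(0,0)$.

Let $\mathcal O$ comprise the steering and ballast candidates. As $M\to\infty$, their posterior mass at $*$ tends to $0$, and that of the brake tends to $1$, both exponentially. The optimal candidates have zero gradient. After multiplication by $Z^2/M$, the field (4) is therefore
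$$
\theta'=M^{-1}(A+e_1),\qquad \tau'=Q+e_2, \tag{9}
$$
where
$$
A=\sum_{a\in\mathcal O}\frac{g(x_a)}{r_a},\qquad
Q=q_*\sum_{a\in\mathcal O}\frac1{r_a}-\frac{1-q_*}{\lambda}.
$$
For fixed $n$, the errors $e_1,e_2$ are exponentially small on compact sets and extend smoothly by zero to $1/M=0$.

*Step 3: the surface $Q=0$.* Set $\lambda=\Lambda/n$ and $T=\tau+n^{-2}(\Lambda/n-\langle\theta,x_0\rangle)$. Write $r_i$ and $r_{\rm opt}$ for the steering and optimal values of $r$. The product constraint and the equation $Q=0$ become
$$
\log T+\frac1n\Bigl(\sum_im_i\log r_i+m_*\log r_{\rm opt}\Bigr)+\frac{\log\Lambda}{n^2}=0,
\qquad
q_*\Bigl(\sum_i\frac{m_i}{r_i}+\frac1{nT}\Bigr)=\frac{1-q_*}{\Lambda}.
$$
Both equations are analytic in $1/n$ at zero. There they have the solution
$$
\tau=1,\qquad\Lambda=\frac{1-q_*}{q_*S(\theta)},
$$
with triangular, invertible Jacobian in $(\tau,\Lambda)$. For large $n$, the implicit function theorem gives a graph $\tau=\tau_n(\theta)$ over $B$ on which $Q=0$.

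On this graph $A/n\to V_1$ in $C^1(B)$. The odds of committing an optimal candidate converge uniformly to
$$
\frac{m_*/\psi}{S+q_*S/(1-q_*)}=P. \tag{10}
$$

*Step 4: attraction.* Put $\bar\rho=\sum_aw_a\rho_a>0$. By the proof of Proposition 3.1, $\partial_\tau r_a=\rho_a-\bar\rho$ and $\partial_\tau\lambda=-\bar\rho$. Hence
$$
\partial_\tau(\lambda Q)=-q_*\sum_{a\in\mathcal O}\frac{\bar\rho\,(r_a-\lambda)+\lambda\rho_a}{r_a^2}.
$$
This is negative wherever $r_a\ge\lambda$ for all $a\in\mathcal O$. That condition holds on the graph for large $n$, and on the half-line $\theta=0$, $\tau\ge0$. Thus $\partial_\tau Q<0$ on the graph, and $Q(0,\tau)>0$ for $0\le\tau<\tau_n(0)$.

Fix a large $n$. We use Fenichel's theorem [6, 7] in the following form. For a smooth system $\theta'=\gamma A(\theta,\tau,\gamma)$, $\tau'=Q(\theta,\tau,\gamma)$, consider a compact graph on which $Q=0$ and $\partial_\tau Q<0$ at $\gamma=0$. For small $\gamma>0$ it persists as a locally invariant, exponentially attracting graph, which converges to the original in $C^1$. Each orbit in a fixed neighborhood approaches the orbit of its base point on this graph, as long as that orbit stays over $B$. The fibers over base points converge to the lines $\theta=\text{const}$.

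Apply this with $\gamma=1/M$. The orbit from $(0,0)$ enters that neighborhood in bounded time, with $\theta=O(1/M)$. On the persistent graph, (9) is $n/M$ times a field that is $C^1$-close to $V_1$. The orbit therefore converges to a hyperbolic attracting cycle lying over a curve close to $\Gamma$. This proves part 2. Equations (8) and (10) give part 3, and (7) gives part 1 for large $M$.

*Step 5: a fixed outcome $y$.* Build the preceding instance on $\Omega\setminus\{y\}$ with any full-support $q$. Give branch $a$ the additional logit $\langle q,s_a\rangle-K$ at $y$. This extension is affine in $s_a$, so the leaves are unchanged.

The new loss is $\log(1+e^{\ell(s_a)+K})$. In (2), each gradient is thus multiplied by $(1+e^{-\ell(s_a)-K})^{-1}$. As $K\to\infty$, the field converges in $C^1$ to the previous one, and the loss differences converge as well. All three conclusions persist. ∎

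### 5.2 Sampled Updates with Decaying Steps

**Proposition 5.2 (Transfer to the stochastic algorithm).** *Suppose the mean flow from $\alpha^0$ converges to a hyperbolic attracting periodic orbit $\Gamma$. For every $\delta>0$ there is $\eta_*>0$ with the following property. Run (1) from $\alpha^0$ with deterministic positive steps satisfying $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\eta_*$. With probability at least $1-\delta$, the iterates are bounded, and their accumulation set is a periodic orbit within Hausdorff distance $\delta$ of $\Gamma$.*

*Proof.* Use the coordinates $(\theta,\zeta)$ of Section 3.1, and write (4) as $\dot\theta=X(\theta,\zeta)$. By the converse Lyapunov theorem [8], the basin of $\Gamma$ in its leaf carries a smooth proper function $\Phi\ge0$. It vanishes exactly on $\Gamma$ and has negative derivative along $X(\cdot,\zeta_0)$ elsewhere.

By hyperbolicity, we can choose $\kappa>0$ so that, for $\zeta$ near $\zeta_0$, the only nonempty compact invariant subset of $\{\Phi\le3\kappa\}$ is the continuation of $\Gamma$. Fix $K>\max(\Phi(\theta_0),3\kappa)$. Stop the iteration when it leaves $\{\Phi\le K+1,\ |\zeta-\zeta_0|\le1\}$.

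Sampled directions are bounded and tangent to the leaves. Until the stopping time, Taylor's formula gives
$$
\zeta_{t+1}=\zeta_t+O(\eta_t^2),\qquad
\theta_{t+1}=\theta_t+\eta_tX(\theta_t,\zeta_t)+\eta_t\xi_t+O(\eta_t^2),
$$
with bounded martingale differences $\xi_t$. Let $e_t$ accumulate the last two terms. Given $b>0$, Doob's inequality shows that for small $\eta_*$, with probability at least $1-\delta$, both $|e_t|$ and $|\zeta_t-\zeta_0|$ stay below $b$ up to and including the stopping time.

On this event, $\tilde\theta_t=\theta_t-e_t$ satisfies
$$
\tilde\theta_{t+1}=\tilde\theta_t+\eta_t\bigl(X(\tilde\theta_t,\zeta_0)+O(b)\bigr).
$$
For small $b$ and $\eta_*$, the value $\Phi(\tilde\theta_t)$ decreases by at least a constant times $\eta_t$ whenever it lies in $[\kappa,K]$. It cannot jump from below $\kappa$ to above $2\kappa$. The iteration therefore never stops, $\Phi(\theta_t)\le3\kappa$ eventually, and $\zeta_t$ converges.

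For a stochastic approximation with bounded martingale noise and these step sizes, the accumulation set of a bounded run is almost surely invariant under the mean flow [9, Propositions 4.1 and 4.2, Theorem 5.7]. Here it lies in one leaf near $\zeta_0$ and in $\{\Phi\le3\kappa\}$. It is therefore the continuation of $\Gamma$. ∎

In particular, run (1) on the ledger of Theorem 5.1 from $\alpha=0$, with $\eta_t=\eta_0/(t+1)$ and small $\eta_0$. With probability at least $1-\delta$, the chance of an optimal commit exceeds $1-\varepsilon$ infinitely often and falls below $\varepsilon$ infinitely often.

## 6 Related Work, Scope, and Conclusion

**Straight-through estimators.** The STE is studied by Bengio et al. [10], and Liu et al. [11] interpret its categorical form as a first-order approximation of the gradient. Yin et al. [12] show that an identity surrogate need not vanish at local minima. For deterministic rounding, Nagel et al. [13] study weight oscillations, and Eamaz [14] gives conditions under which training fits exactly or never settles. The closest result to ours is the one-step reversal of Zou and Donz [1], whose algorithm we analyze. Our oscillations belong to a smooth mean flow, survive vanishing steps, and occur even when an exactly correct candidate is available.

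**Conservation laws and realization of vector fields.** Marcotte, Gribonval and Peyré [15] develop the general theory of quantities conserved by a parameterization. Varre, Rofin and Flammarion [16] use differences of $e^{-\alpha_j}$ to analyze softmax gradient flow. Proposition 3.1 is an elementary calculation in this tradition. The nonoscillation step in Theorem 3.2 is the Rolle argument familiar from Khovanskii's theory [17].

Arbitrary dynamics in population models goes back to Smale [18]. Andrade, Frongillo and Piliouras [19] approximate arbitrary flows by replicator dynamics with unrestricted payoff matrices. Kozlov and Vakulenko [20] reduce Lotka–Volterra systems to their resource coordinates and realize all structurally stable dynamics in that dimension. We borrow their plan of reduction followed by approximation. Their interaction coefficients can be chosen freely, whereas ours are tied to one convex loss. Remark 4.6 shows that this constraint can destroy universality. The ballast and ray constructions are what overcome it here.

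**Scope and conclusion.** The results concern the sampled-branch rule with one free score per candidate and fixed observation factors. We do not classify the deterministic argmax rule, and we give no bound on the number of records in the constructions. For $d=2$, the exclusion of chaos concerns recurrence of the scores and does not classify orbits that diverge. We also do not know whether a uniform start needs the extra world used in Theorem 5.1.

Within this scope the count is exact: worlds and continuations determine the dimension in which training can recur, and every robust behavior of that dimension occurs on some ledger.

## References

1. J. Zou and A. Donz. SoftREU: Differentiable and numerically stable revisable evidence updates. arXiv:2611.39814.
2. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
3. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
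4. R. V. Plykin. Sources and sinks of A-diffeomorphisms of surfaces. *Math. USSR Sbornik* 23, 1974.
5. S. Newhouse, D. Ruelle and F. Takens. Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\ge3$. *Comm. Math. Phys.* 64, 1978.
6. N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31, 1979.
7. C. K. R. T. Jones. Geometric singular perturbation theory. *Lecture Notes in Math.* 1609, 1995.
8. F. W. Wilson. Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.* 139, 1969.
9. M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII, 1999.
10. Y. Bengio, N. Léonard and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
11. L. Liu, C. Dong, X. Liu, B. Yu and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. NeurIPS, 2023.
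12. P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi and J. Xin. Understanding straight-through estimator in training activation quantized neural nets. ICLR, 2019.
13. M. Nagel, M. Fournarakis, Y. Bondarenko and T. Blankevoort. Overcoming oscillations in quantization-aware training. ICML, 2022.
14. A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.
15. S. Marcotte, R. Gribonval and G. Peyré. Abide by the law and follow the flow: Conservation laws for gradient flows. NeurIPS, 2023.
16. A. Varre, M. Rofin and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
17. A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
18. S. Smale. On the differential equations of species in competition. *J. Math. Biol.* 3, 1976.
19. G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. COLT, 2021.
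20. V. Kozlov and S. Vakulenko. On chaos in Lotka–Volterra systems: An analytical approach. *Nonlinearity* 26, 2013.
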